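\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\LARGE \bf Matrix-Scaled Consensus Without Definiteness:\\ An Exact Robust Criterion for Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix-scaled consensus law of \cite{Trinh2022} converges on every fixed connected undirected graph if each scaling matrix is positive or negative definite. This paper determines which open sets of matrices can replace the definite ones. For a compact set of invertible, sign-corrected scaling matrices of size $d\ge2$, three properties are proved equivalent. The first is that consensus is reached on all such graphs and survives small independent perturbations of the matrices. The second is that the set contains a positive stable matrix and admits a \emph{monotone multiplier}, a homogeneous map of $\mb{C}^d$ that does not involve the graph. The third is that the error, and the velocity multiplied by time, decay at a rate proportional to the algebraic connectivity, with constants independent of the network. The criterion extends to sufficiently damped double integrators. Examples give explicit classes containing indefinite matrices, show that nonlinear multipliers are needed already in the plane, and show that the criterion is coNP-hard to decide when $d$ is part of the input.
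\end{abstract}

\section{Introduction}
Consensus laws let a group of agents agree by using only the differences between neighboring states. On a fixed undirected graph, connectivity alone guarantees agreement \cite{Olfati2007}. Scaled consensus \cite{Roy2015} retains this guarantee while driving the states to prescribed ratios.

Trinh, Vu, Tran and Ahn \cite{Trinh2022} replaced the ratios by matrices $\m{S}_i\in\mb{R}^{d\times d}$ and studied the law
\begin{align}\label{eq:old}
\dot{\m{x}}_i=\mathrm{sign}(\m{S}_i)\sum_{k\in\mc{N}_i}(\m{S}_k\m{x}_k-\m{S}_i\m{x}_i).
\end{align}
Their main theorem states that the vectors $\m{S}_i\m{x}_i$ tend to a common, explicit limit on every connected undirected graph, provided that each $\m{S}_i$ is positive or negative definite. Symmetry is not required. Definiteness is also assumed in the nonlinear, adaptive and observer-based extensions \cite{Trinh2023} and in the state-constrained version \cite{Shang2023a}. Resilient protocols are developed in \cite{Shang2023b}.

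The closest results that allow indefinite matrices come from phase analysis. Wang, Chen and Qiu \cite{Wang2022} give sufficient phase conditions for the synchronization of heterogeneous agents. Mao et al.\ \cite{Mao2025} design controllers when a common gain aligns the phases of the agents, which is a linear matrix inequality. For scalar agents, Pates and Mallada \cite{Pates2018} give a graph-independent multiplier test with a partial converse. Converse theorems for quadratic multipliers in feedback loops appear in \cite{Ringh2022}.

This paper keeps the law \eqref{eq:old} and replaces definiteness by a necessary and sufficient condition. First, Theorem~\ref{thm:main} characterizes all open sets of matrices that yield consensus on every connected undirected graph. The theorem of \cite{Trinh2022} corresponds to the single multiplier $F(\m{z})=j\m{z}$. Second, on compact subsets of such a set, mere convergence implies a transient bound that does not grow with the number of agents. Third, the criterion goes beyond phase alignment: it covers four planar matrices that no common gain can align. Finally, the criterion is also exact for damped double integrators. Necessity always refers to all graphs at once, with repeated matrices allowed, and it requires either robustness or the uniform transient bound. It is not claimed for one given network.

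Several tools are borrowed. Positivity of Laplacian-type matrices against monotone maps goes back to \cite{Willems1968}. The separation in Lemma~\ref{lem:weak} is a homogeneous version of the duality for cable webs under tension \cite{Bouchitte2018}. Lemma~\ref{lem:real} uses equitable partitions \cite{Godsil2001} and a doubling device as in \cite{Gremban1996}. The passages between resolvent and time-domain bounds are standard for analytic semigroups \cite{Pazy1983}.

Section~\ref{sec:2} fixes the notation. Sections~\ref{sec:3} and \ref{sec:4} treat single and double integrators. Section~\ref{sec:5} contains the examples, and Section~\ref{sec:6} lists open questions.

\section{Preliminaries}\label{sec:2}
\subsection{Notations}
Throughout, $d\ge2$ and $j^2=-1$. Complex vectors carry the real inner product $\ip{\m{y}}{\m{z}}=\re(\m{y}^*\m{z})$, and $\|\cdot\|$ is the Euclidean or spectral norm. The standard basis vectors are $\m{e}_l$, and vec stacks vectors into a column. A matrix is \emph{positive stable} if its eigenvalues have positive real parts. A real matrix $\m{A}$ is \emph{positive definite} if $\m{v}^\top\m{A}\m{v}>0$ for all real $\m{v}\ne\m{0}$. For a set $\mc{M}$ of invertible matrices, $\mc{M}^{-1}$ is the set of their inverses, and $\conv\mc{M}^{-1}$ is the convex hull of that set.

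A map $F:\mb{C}^d\to\mb{C}^d$ is \emph{monotone} if $\ip{F(\m{y})-F(\m{z})}{\m{y}-\m{z}}\ge0$ for all $\m{y},\m{z}$. It is \emph{homogeneous} if $F(a\m{z})=aF(\m{z})$ for all real $a\ge0$. Continuity is not assumed.

\subsection{Useful lemma}
\begin{Lemma}\label{lem:G}
Let $\mc{B}$ be a compact convex set of invertible real $d\times d$ matrices. There is a continuous, monotone, homogeneous map $G$ such that $\ip{G(\m{z})}{j\m{C}\m{z}}\ge2$ whenever $\m{C}\in\mc{B}$, $\|\m{z}\|=1$ and $\m{z}^*\m{C}\m{z}$ is real.
\end{Lemma}
\begin{proof}
For a unit vector $\m{z}$, the compact convex set $j\mc{B}\m{z}$ omits $\m{0}$. Hence some $\m{g}$ satisfies $\ip{\m{g}}{j\m{C}\m{z}'}>2$ for all $\m{C}\in\mc{B}$ and all $\m{z}'$ near $\m{z}$. A partition of unity gives a smooth map $G_0$ on the unit sphere with $\ip{G_0(\m{z})}{j\m{C}\m{z}}\ge2$. Its homogeneous extension is Lipschitz, say with constant $\Lambda$, so $G(\m{z})=G_0(\m{z})+\Lambda\m{z}$ is monotone. It remains to note that $\ip{\m{z}}{j\m{C}\m{z}}=-\imag(\m{z}^*\m{C}\m{z})$.
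\end{proof}

\subsection{Algebraic graph theory}
Interaction graphs are fixed, simple and undirected, with $n\ge2$ vertices, neighbor sets $\mc{N}_i$ and edge weights $w_{ik}=w_{ki}>0$. A graph is \emph{unweighted} if all weights equal one. Its Laplacian $\m{L}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. If the graph is connected, then $\lambda_2>0$ and $\m{1}_n$ spans $\ker\m{L}$.

Let $\mc{L}_n$ be the convex cone of real symmetric positive semidefinite $n\times n$ matrices with nonpositive off-diagonal entries. It contains all Laplacians. An invertible member of $\mc{L}_n$ has an entrywise nonnegative inverse \cite[Ch.~6]{Berman1994}. For $\m{K}\in\mc{L}_n$, write $\bar{\m{K}}=\m{K}\otimes\m{I}_d$.

\subsection{Matrix-scaled consensus}
Agent $i$ has a state $\m{x}_i\in\mb{R}^d$, an invertible real scaling matrix $\m{S}_i$ and a sign $\sigma_i\in\{-1,1\}$. Put
\[\m{A}_i=\sigma_i\m{S}_i,\qquad \m{B}_i=\m{A}_i^{-1},\]
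and let $\m{S}$ and $\m{B}$ be block diagonal with blocks $\m{S}_i$ and $\m{B}_i$. The state $\m{x}=\mathrm{vec}(\m{x}_i)$ is a \emph{matrix-scaled consensus (MSC)} if $\m{S}_1\m{x}_1=\dots=\m{S}_n\m{x}_n$. The assumption of \cite{Trinh2022} is that every $\m{A}_i$ is positive definite. It will be replaced by the following notion.

\begin{Definition}\label{def:mult}
Let $\mc{M}$ be a nonempty compact set of invertible real $d\times d$ matrices. A \emph{multiplier} for $\mc{M}$ is a monotone homogeneous map $F$ such that, for some $\delta>0$,
\begin{align}\label{eq:mult}
\|F(\m{z})\|\le\|\m{z}\|,\qquad \ip{F(\m{z})}{j\m{C}\m{z}}\ge\delta\|\m{z}\|^2
\end{align}
for all $\m{z}\in\mb{C}^d$ and $\m{C}\in\mc{M}^{-1}$. The set $\mc{M}$ is \emph{admissible} if it has a multiplier and contains a positive stable matrix.
\end{Definition}

The first inequality is only a normalization. The second extends to $\m{C}\in\conv\mc{M}^{-1}$, so every such $\m{C}$ is invertible with $\|\m{C}^{-1}\|\le1/\delta$. We write
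\[\beta=\max_{\m{C}\in\mc{M}^{-1}}\|\m{C}\|,\qquad \kappa=\beta/\delta\ge1.\]

\section{Matrix-scaled consensus of single-integrator agents}\label{sec:3}
\subsection{The consensus law}
With signs and weights, \eqref{eq:old} reads
\begin{align}\label{eq:law}
\dot{\m{x}}_i=\sigma_i\sum_{k\in\mc{N}_i}w_{ik}(\m{S}_k\m{x}_k-\m{S}_i\m{x}_i).
\end{align}
In the variable $\m{y}=\m{S}\m{x}$, it becomes
\begin{align}\label{eq:y}
\dot{\m{y}}=-\m{\Theta}\m{y},\qquad \m{\Theta}=\m{B}^{-1}\bar{\m{L}}.
\end{align}
A \emph{network over} a set $\mc{U}$ is a connected graph together with a choice of $\m{A}_1,\dots,\m{A}_n\in\mc{U}$, repetitions allowed.

\begin{Definition}
A set $\mc{U}$ of invertible real $d\times d$ matrices is an \emph{MSC class} if, on every unweighted network over $\mc{U}$, every solution of \eqref{eq:y} satisfies $\m{y}_i(t)-\m{y}_k(t)\to\m{0}$ for all $i,k$.
\end{Definition}

For two agents with the same matrix $\m{A}$, the difference of the scaled states evolves under $-2\m{A}$. Every member of an MSC class is therefore positive stable, and the signs are forced to be $\sigma_i=\mathrm{sign}(\tr\m{S}_i)$.

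When $\sum_i\m{B}_i$ is invertible, let $\m{P}=(\sum_i\m{B}_i)^{-1}$ and
\[\m{\Pi}\m{y}=\m{1}_n\otimes\m{P}\sum_i\m{B}_i\m{y}_i,\qquad \m{x}^a=\m{P}\sum_i\sigma_i\m{x}_i(0).\]
Then $\m{\Pi}\m{y}(0)=\m{1}_n\otimes\m{x}^a$, and $\m{x}^a$ is the virtual consensus point of \cite{Trinh2022}.

\subsection{Stability analysis}
\begin{Lemma}\label{lem:spec}
On a network over an admissible set $\mc{M}$, the matrix $\m{P}$ exists and $\|\m{\Pi}\|\le\kappa$. Zero is a semisimple eigenvalue of $\m{\Theta}$ of multiplicity $d$, with spectral projection $\m{\Pi}$. Every other eigenvalue $\mu$ satisfies $\re\mu>0$ and $|\imag\mu|\le\kappa\re\mu$.
\end{Lemma}
\begin{proof}
Allow, more generally, $\m{B}_i\in\conv\mc{M}^{-1}$. The mean of the $\m{B}_i$ lies in this hull, so $\|\m{P}\|\le1/(n\delta)$ and $\|\m{\Pi}\|\le\kappa$. The map $\m{\Pi}$ is the projection onto $\ker\m{\Theta}=\m{1}_n\otimes\mb{C}^d$ along $\mathrm{im}\,\m{\Theta}=\{\m{y}:\sum_i\m{B}_i\m{y}_i=\m{0}\}$. This proves the claim on the zero eigenvalue.

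Given $\m{y}\in\mb{C}^{dn}$, let $\m{f}=\mathrm{vec}(F(\m{y}_i))$. Summation over the edges gives
\begin{align}\label{eq:pos}
\ip{\m{f}}{\bar{\m{L}}\m{y}}=\sum_{\{i,k\}}w_{ik}\ip{\m{f}_i-\m{f}_k}{\m{y}_i-\m{y}_k}\ge0.
\end{align}
By \eqref{eq:mult}, $\|\m{f}\|\le\|\m{y}\|$ and $\ip{\m{f}}{j\m{B}\m{y}}\ge\delta\|\m{y}\|^2$. Hence
\begin{align}\label{eq:axis}
\|(j\omega\m{B}+\bar{\m{L}})\m{y}\|\ge\delta|\omega|\,\|\m{y}\|
\end{align}
for $\omega\ge0$, and for $\omega<0$ by complex conjugation. Thus $\m{\Theta}$ has no nonzero imaginary eigenvalue.

Choose a positive stable $\m{A}_0\in\mc{M}$ and replace $\m{B}_i$ by $(1-\theta)\m{A}_0^{-1}+\theta\m{B}_i$, $0\le\theta\le1$. The monic polynomial $s^{-d}\det(s\m{I}-\m{\Theta})$ depends continuously on $\theta$ and never has a root on the imaginary axis. At $\theta=0$, $\m{\Theta}=\m{L}\otimes\m{A}_0$ and the roots have positive real parts. The same therefore holds at $\theta=1$.

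Finally, let $\bar{\m{L}}\m{y}=\mu\m{B}\m{y}$ with $\m{y}\ne\m{0}$ and $\mu\ne0$. After conjugation we may write $\mu=\mu_1-j\mu_2$ with $\mu_1>0$ and $\mu_2\ge0$. Then \eqref{eq:pos} gives $0\le(\mu_1\beta-\mu_2\delta)\|\m{y}\|^2$.
\end{proof}

Since $\m{\Theta}$ need not be normal, its spectrum does not control the transient. The multiplier does.

\begin{Lemma}\label{lem:rate}
On a network over an admissible set, the error $\tilde{\m{y}}=\m{y}-\m{1}_n\otimes\m{x}^a$ satisfies, for $t\ge0$,
\[\|\tilde{\m{y}}(t)\|+t\|\dot{\m{y}}(t)\|\le200\kappa^2e^{-\lambda_2t/(24\kappa^2\beta)}\|\tilde{\m{y}}(0)\|.\]
\end{Lemma}
\begin{proof}
The error stays in $\mathrm{im}\,\m{\Theta}$. Let $\m{R}(s)$ be the inverse of $s\m{I}+\m{\Theta}$ on this subspace. Take $\m{v}\in\mathrm{im}\,\m{\Theta}$ and $\m{r}=(j\omega\m{I}+\m{\Theta})\m{v}$. By \eqref{eq:axis}, $|\omega|\|\m{v}\|\le\kappa\|\m{r}\|$. If $\m{v}^\perp$ is the component of $\m{v}$ orthogonal to $\ker\bar{\m{L}}$, then $\m{v}=(\m{I}-\m{\Pi})\m{v}^\perp$. Since $\bar{\m{L}}\m{v}=\m{B}(\m{r}-j\omega\m{v})$,
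\[\lambda_2\|\m{v}\|\le2\kappa\lambda_2\|\m{v}^\perp\|\le2\kappa\|\bar{\m{L}}\m{v}\|\le4\kappa^2\beta\|\m{r}\|.\]
With $\gamma=\lambda_2/(4\kappa\beta)$, these bounds give $\|(s+\gamma)\m{R}(s)\|\le2\kappa$ on the imaginary axis. By Lemma~\ref{lem:spec}, $(s+\gamma)\m{R}(s)$ is analytic and bounded for $\re s\ge0$. The maximum principle extends the bound to this half-plane.

Fix $t>0$ and put $u=1/t+\gamma+|\omega|$. Then $\|\m{R}(1/t+j\omega)\|\le3\kappa/u$. By a Neumann series, $\m{R}$ exists on and to the right of the curve
\[s(\omega)=1/t+j\omega-u/(6\kappa),\qquad\omega\in\mb{R},\]
and has norm at most $6\kappa/u$ on it. Along this curve,
\[\tilde{\m{y}}(t)=\frac1{2\pi j}\int e^{st}\m{R}(s)\tilde{\m{y}}(0)\,ds,\]
and $\dot{\m{y}}(t)$ is the same integral with an extra factor $s$. We have $|ds|\le2\,d\omega$ and $1+t|s|\le3tu$. The left side of the claim is thus at most $\|\tilde{\m{y}}(0)\|$ times
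\[\frac{18\kappa t}{\pi}\int_{\mb{R}}e^{1-ut/(6\kappa)}d\omega\le\frac{216e}{\pi}\kappa^2e^{-\gamma t/(6\kappa)},\]
and $216e/\pi<200$.
\end{proof}

\subsection{Converse analysis}
In the next three lemmas, $\mc{U}$ is a nonempty open MSC class. Let $\mc{K}$ be the open convex cone of all nonempty finite sums $\sum_lm_l\m{C}_l$ with $m_l>0$ and $\m{C}_l\in\mc{U}^{-1}$. We first pass from unweighted graphs to two convex cones.

\begin{Lemma}\label{lem:real}
Every matrix in $\mc{K}$ is invertible. For all $n\ge1$, $\m{K}\in\mc{L}_n$ and $\m{B}_1,\dots,\m{B}_n\in\mc{K}$,
\begin{align}\label{eq:good}
\det(s\m{B}+\bar{\m{K}})\ne0\quad\text{whenever }\re s>0.
\end{align}
\end{Lemma}
\begin{proof}
A network with $\sum_i\m{B}_i\m{v}=\m{0}$ for some real $\m{v}\ne\m{0}$ fails to reach consensus. Indeed, the nonzero vector $\m{B}(\m{1}_n\otimes\m{v})$ then equals $-\bar{\m{L}}\m{y}^0$ for some $\m{y}^0$. The solution $\m{y}^0+t\m{1}_n\otimes\m{v}$ of \eqref{eq:y} has constant nonzero disagreement.

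Suppose that $\sum_lm_l\m{C}_l\in\mc{K}$ is singular. As $\mc{U}^{-1}$ is open, slightly rescaling each $\m{C}_l$ makes the $m_l$ rational without changing the sum. After clearing denominators, a network with $m_l$ agents of type $\m{C}_l^{-1}$ gives a contradiction.

The determinant in \eqref{eq:good} is consequently a nonzero polynomial. By Hurwitz's theorem, it has no zero in $\re s>0$ if it is a locally uniform limit of polynomials with no such zero. We now proceed in four steps. In the first three, $\m{B}_i=m_i\m{C}_i$ with $m_i>0$ and $\m{C}_i\in\mc{U}^{-1}$.

\emph{Step 1: $\m{K}$ is a Laplacian.} By taking limits, assume that all $m_i$ and all $w_{ik}$, $i\ne k$, are positive rationals. Positive scalings of $\m{B}$ and $\m{K}$ do not affect \eqref{eq:good}. We may therefore assume that $m_i$ and $q_{ik}=w_{ik}/(m_im_k)$ are integers.

Choose an integer $N\ge2$ with $N\ge q_{ik}$ for all $i\ne k$. Replace vertex $i$ by a clique on $\mb{Z}_N\times\{1,\dots,m_i\}$ whose agents have the matrix $\m{C}_i^{-1}$. For $i<k$, join each $(a,\cdot)$ in clique $i$ to each $(b,\cdot)$ in clique $k$ with $b-a\in\{1,\dots,q_{ik}\}$ modulo $N$. This unweighted graph is connected. Every vertex of clique $i$ has $q_{ik}m_k=w_{ik}/m_i$ neighbors in clique $k\ne i$.

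Suppose that $(s\m{B}+\bar{\m{K}})\m{y}=\m{0}$ with $\re s>0$ and $\m{y}\ne\m{0}$. The $\m{y}_i$ are not all equal, because $\m{B}$ is invertible. Giving every agent of clique $i$ the state $e^{st}\m{y}_i$ defines a complex solution of \eqref{eq:y}. Its real or imaginary part has unbounded disagreement, a contradiction.

\emph{Step 2: $\m{K}=\m{L}+2\m{D}$, with $\m{L}$ a Laplacian and $\m{D}$ nonnegative diagonal.} A null vector $\m{y}$ of $s\m{B}+\bar{\m{K}}$ gives the null vector $\mathrm{vec}(\m{y},-\m{y})$ for two copies of $\m{B}$ and the Laplacian
\[\begin{bmatrix}\m{L}+\m{D}&-\m{D}\\-\m{D}&\m{L}+\m{D}\end{bmatrix}.\]
Step 1 excludes this when $\re s>0$.

\emph{Step 3: $\m{K}\in\mc{L}_n$.} By taking limits, assume that $\m{K}$ is invertible. Then $\m{u}=\m{K}^{-1}\m{1}_n$ has positive entries. With $\m{U}=\mathrm{diag}(\m{u})$, the matrix $\m{U}\m{K}\m{U}$ has nonpositive off-diagonal entries and row sums $u_i>0$, so it has the form in Step 2. Congruence by $\m{U}\otimes\m{I}_d$ replaces $\m{K}$ by this matrix and $m_i$ by $u_i^2m_i$.

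\emph{Step 4: $\m{B}_i\in\mc{K}$.} Splitting terms if necessary, write $\m{B}_i=\sum_{l=1}^pm_{il}\m{C}_{il}$ with a common $p\ge2$. For $h>0$, Step 3 applies to $\m{B}'=\mathrm{blkdiag}(m_{il}\m{C}_{il})$ and
\[\m{K}'=\tfrac1p\m{K}\otimes\m{I}_p+h\m{I}_n\otimes(\m{I}_p-\tfrac1p\m{1}_p\m{1}_p^\top)\in\mc{L}_{np}.\]
Let the columns of $\m{V}$ be an orthonormal basis of $\m{1}_p^\perp$. After congruence by $[\m{I}_n\otimes\m{1}_p,\ h^{-1/2}\m{I}_n\otimes\m{V}]\otimes\m{I}_d$, the matrix $s\m{B}'+\bar{\m{K}}'$ tends to $\mathrm{blkdiag}(s\m{B}+\bar{\m{K}},\m{I})$ as $h\to\infty$, locally uniformly in $s$. Hurwitz's theorem gives \eqref{eq:good}.
\end{proof}

\begin{Lemma}\label{lem:weak}
There is a monotone homogeneous map $F_0$, not identically zero, such that $\|F_0(\m{z})\|\le\|\m{z}\|$ and $\ip{F_0(\m{z})}{j\m{C}\m{z}}\ge0$ for all $\m{z}\in\mb{C}^d$ and $\m{C}\in\mc{K}$.
\end{Lemma}
\begin{proof}
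Let $\mc{Z}=\{\m{z}_1,\dots,\m{z}_n\}$ be a finite set of unit vectors containing $\mc{Z}_0=\{\pm\m{e}_l,\pm j\m{e}_l:1\le l\le d\}$. Put $s=j+1/n$. The vectors
\[(s\m{B}+\bar{\m{K}})\,\mathrm{vec}(\m{z}_i),\qquad\m{B}_i\in\mc{K},\ \m{K}\in\mc{L}_n,\]
form a convex set, which omits $\m{0}$ by Lemma~\ref{lem:real}. Some $\mathrm{vec}(\m{f}_i)$ with $\max_i\|\m{f}_i\|=1$ therefore has nonnegative inner product with all of them.

First take $\m{K}=\m{0}$ and let all blocks of $\m{B}$ but one tend to zero. Then take $\m{K}=(a\m{e}_i-b\m{e}_k)(a\m{e}_i-b\m{e}_k)^\top$ and let $\m{B}$ tend to zero. For all $i,k$, this gives
\begin{align}
\ip{\m{f}_i}{s\m{C}\m{z}_i}&\ge0,\quad\m{C}\in\mc{K},\label{eq:w1}\\
\ip{a\m{f}_i-b\m{f}_k}{a\m{z}_i-b\m{z}_k}&\ge0,\quad a,b\ge0.\label{eq:w2}
\end{align}
Choose $k$ with $\|\m{f}_k\|=1$, and $\m{z}_i\in\mc{Z}_0$ with $\ip{\m{f}_k}{\m{z}_i}\ge1/\sqrt{2d}$. For $a=2\sqrt{2d}$ and $b=1$, \eqref{eq:w2} yields
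\begin{align}\label{eq:w3}
1\le\ip{\m{f}_k}{a\m{z}_i-\m{z}_k}\le a(a+1)\|\m{f}_i\|.
\end{align}

Extend $\m{z}_i\mapsto\m{f}_i$ by zero to a map from the unit sphere to the closed unit ball. These maps form a net, indexed by the sets $\mc{Z}$ under inclusion. By Tychonoff's theorem, a subnet converges pointwise. Let $F_0$ be the homogeneous extension of the limit. It is monotone by \eqref{eq:w2}, and it satisfies the required inequality by \eqref{eq:w1}, since $s\to j$. By \eqref{eq:w3}, it is nonzero somewhere on the finite set $\mc{Z}_0$.
\end{proof}

It remains to make the inequality strict. Real perturbations of $\m{C}$ cannot move $\m{C}\m{z}$ in every direction when $\m{z}$ is a complex multiple of a real vector. Lemma~\ref{lem:G} takes care of these vectors.

\begin{Lemma}\label{lem:strict}
Every nonempty compact $\mc{M}\subset\mc{U}$ has a multiplier.
\end{Lemma}
\begin{proof}
Let $\rho(\m{z})$ be the smaller singular value of $[\re\m{z},\imag\m{z}]\in\mb{R}^{d\times2}$. If $\rho(\m{z})=0$, then $\m{z}$ is a complex multiple of a real vector, so $\m{z}^*\m{C}\m{z}$ is real for every real $\m{C}$. If $\rho(\m{z})>0$, then for every $\m{g}\in\mb{C}^d$ the pseudoinverse gives a real matrix $\m{\Delta}=[\re\m{g},\imag\m{g}][\re\m{z},\imag\m{z}]^+$ with
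\begin{align}\label{eq:Delta}
\m{\Delta}\m{z}=\m{g},\qquad\|\m{\Delta}\|\le\|\m{g}\|/\rho(\m{z}).
\end{align}

The set $\mc{B}=\conv\mc{M}^{-1}$ is compact and lies in $\mc{K}$. Let $\mc{T}$ consist of $\pm\m{I}_d$ and all $\pm(\m{I}_d+\eta\m{e}_k\m{e}_l^\top)$. For small $\eta,\varepsilon>0$, the closed $\varepsilon$-ball around $\m{T}\m{C}\m{T}^{-1}$ lies in $\mc{K}$ for all $\m{T}\in\mc{T}$ and $\m{C}\in\mc{B}$. Apply Lemma~\ref{lem:weak} at $\m{T}\m{z}$ to $\m{T}\m{C}\m{T}^{-1}+\m{\Delta}$. Here $\m{\Delta}$ is chosen by \eqref{eq:Delta} so that $j\m{\Delta}\m{T}\m{z}$ has length $\varepsilon\rho(\m{T}\m{z})$ and is opposite to $F_0(\m{T}\m{z})$, with $\m{\Delta}=\m{0}$ if either quantity vanishes. We obtain
\begin{align}\label{eq:gain}
\ip{\m{T}^\top F_0(\m{T}\m{z})}{j\m{C}\m{z}}\ge\varepsilon\rho(\m{T}\m{z})\|F_0(\m{T}\m{z})\|.
\end{align}

Take $G$ from Lemma~\ref{lem:G}. Let $\Omega$ be the compact set of unit vectors with $\min_{\m{C}\in\mc{B}}\ip{G(\m{z})}{j\m{C}\m{z}}\le1$. Then $\rho>0$ on $\Omega$, so each $\rho(\m{T}\m{z})$ is bounded away from zero there.

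The sum $\sum_{\m{T}\in\mc{T}}\|F_0(\m{T}\m{z})\|$ is also bounded away from zero on $\Omega$. Otherwise there are $\m{z}_\nu\to\m{z}\in\Omega$ with $F_0(\m{T}\m{z}_\nu)\to\m{0}$ for all $\m{T}\in\mc{T}$. Monotonicity then gives $\ip{F_0(\m{y})}{a\m{y}-\m{T}\m{z}}\ge0$ for all $\m{y}$ and $a>0$, and hence $\ip{F_0(\m{y})}{\m{T}\m{z}}\le0$. Since $\mc{T}=-\mc{T}$ spans $\mb{R}^{d\times d}$, the vector $F_0(\m{y})$ is orthogonal to $\m{\Delta}\m{z}$ for every real $\m{\Delta}$. By \eqref{eq:Delta}, $F_0$ vanishes identically, a contradiction.

For $h>0$, the map
\[F(\m{z})=G(\m{z})+h\sum_{\m{T}\in\mc{T}}\m{T}^\top F_0(\m{T}\m{z})\]
is monotone, homogeneous and bounded on the unit sphere. By \eqref{eq:gain}, $\ip{F(\m{z})}{j\m{C}\m{z}}\ge1$ for all $\m{C}\in\mc{B}$ and all unit $\m{z}\notin\Omega$. For large $h$, the same holds on $\Omega$. Normalizing $F$ gives \eqref{eq:mult}.
\end{proof}

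These lemmas lead to the main result.

\begin{Theorem}\label{thm:main}
Let $d\ge2$, and let $\mc{M}$ be a nonempty compact set of invertible real $d\times d$ matrices. The following are equivalent.
\begin{itemize}
\item[(a)] $\mc{M}$ is contained in an open MSC class.
\item[(b)] $\mc{M}$ is admissible.
\item[(c)] There are $c_1,c_2>0$ such that, on every network over $\mc{M}$, the point $\m{x}^\infty=\m{S}^{-1}(\m{1}_n\otimes\m{x}^a)$ is defined and every solution of \eqref{eq:law} satisfies, for $t\ge0$,
\[\|\m{x}(t)-\m{x}^\infty\|+t\|\dot{\m{x}}(t)\|\le c_1e^{-c_2\lambda_2t}\|\m{x}(0)\|.\]
\end{itemize}
Under (b), one may take $c_1=400\kappa^4$ and $c_2=1/(24\kappa^2\beta)$. In particular, an open set of invertible matrices is an MSC class if and only if all its nonempty finite subsets are admissible.
\end{Theorem}
\begin{proof}
Members of an MSC class are positive stable, so Lemma~\ref{lem:strict} gives (a)$\Rightarrow$(b). Lemma~\ref{lem:rate} gives (b)$\Rightarrow$(c) with the stated constants, because $\|\tilde{\m{y}}(0)\|\le2\kappa\|\m{y}(0)\|$ and $\|\m{S}\|\|\m{S}^{-1}\|\le\kappa$.

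Assume (c) and put $\m{\Phi}(t)=e^{-t\m{\Theta}}$. Taking $t=0$ shows that $\|\m{x}^\infty\|\le(1+c_1)\|\m{x}(0)\|$. As $\mc{M}$ is compact, there is $c\ge1$ such that $\|\m{\Phi}(t)\|\le c$ and $\|t\m{\Theta}\m{\Phi}(t)\|\le c$ on every network over $\mc{M}$. Let $s\ne0$, $\re s\ge0$ and $\m{r}=(s\m{I}+\m{\Theta})\m{v}$. Then
\begin{align*}
\m{v}&=e^{-st}\m{\Phi}(t)\m{v}+\int_0^te^{-s\theta}\m{\Phi}(\theta)\m{r}\,d\theta,\\
s\m{\Phi}(t)\m{v}&=\m{\Phi}(t)\m{r}-\m{\Theta}\m{\Phi}(t)\m{v}.
\end{align*}
For $t=2c/|s|$, these identities give
\[\|\m{v}\|\le\tfrac12\|\m{v}\|+(c+2c^2)\|\m{r}\|/|s|.\]
Hence $\|(s\m{B}+\bar{\m{L}})\m{v}\|\ge2\varepsilon|s|\|\m{v}\|$ for some $\varepsilon>0$ independent of the network.

Let $\mc{U}$ be the open set of invertible matrices whose inverses are at distance less than $\varepsilon$ from $\mc{M}^{-1}$. On a network over $\mc{U}$, the last bound holds with $\varepsilon$ in place of $2\varepsilon$. Thus $s(s\m{I}+\m{\Theta})^{-1}$ exists and is bounded for $s\ne0$, $\re s\ge0$. It follows that zero is semisimple and that all other eigenvalues of $\m{\Theta}$ have positive real parts. Every solution converges to a point of $\ker\bar{\m{L}}$, which proves (a).

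The last assertion follows because a network uses only finitely many matrices.
\end{proof}

The map $F(\m{z})=j\m{z}$ is a multiplier for every compact set of positive definite matrices. This recovers \cite[Thm.~1]{Trinh2022} and adds the uniform bound (c) to it. Definiteness becomes necessary when each agent may use an arbitrary orthonormal frame.

\begin{Corollary}
An open MSC class that is invariant under all orthogonal similarities consists of positive definite matrices.
\end{Corollary}
\begin{proof}
Let $\m{C}$ be the inverse of a member, $\m{v}$ a real unit vector, and $\m{Q}=\m{I}_d-2\m{v}\m{v}^\top$. The matrix $\frac12(\m{C}+\m{Q}\m{C}\m{Q})\in\mc{K}$ has the eigenvector $\m{v}$ with eigenvalue $\m{v}^\top\m{C}\m{v}$. Lemma~\ref{lem:real}, with $n=1$ and $\m{K}=1$, shows that this number is positive.
\end{proof}

Although Lemma~\ref{lem:weak} is not constructive, a multiplier can always be chosen with finitely many parameters.

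\begin{Proposition}\label{prop:rat}
If $\mc{M}$ has a multiplier, it has one of the form $p(\m{z})/\|\m{z}\|^{2k}$, where $p$ is a homogeneous polynomial map of degree $2k+1$ in $\re\m{z}$ and $\imag\m{z}$.
\end{Proposition}
\begin{proof}
Identify $\mb{C}^d$ with $\mb{R}^{2d}$. Let $\varphi_q(\m{T})$ be the probability density proportional to $(\tr\m{T})^{2q}$ with respect to Haar measure on $O(2d)$. Monotone maps are continuous almost everywhere \cite[Ch.~12]{Rockafellar1998}, so we may define
\[F_q(\m{z})=\int\varphi_q(\m{T})\m{T}^\top F(\m{T}\m{z})\,d\m{T}.\]
This map is monotone and homogeneous, and $\|F_q(\m{z})\|\le\|\m{z}\|$. For unit $\m{z}$ and $\m{C}\in\mc{M}^{-1}$,
\[\ip{\m{T}^\top F(\m{T}\m{z})}{j\m{C}\m{z}}\ge\delta-2\beta\min_\pm\|\m{T}\pm\m{I}\|.\]
Since $\varphi_q$ concentrates at $\pm\m{I}$, the map $F_q$ is a multiplier for large $q$. For orthogonal $\m{Q}$,
\[F_q(\m{Q}\m{z})=\m{Q}\int\varphi_q(\m{T}\m{Q}^\top)\m{T}^\top F(\m{T}\m{z})\,d\m{T}\]
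is a polynomial in $\m{Q}$ of degree at most $2q+1$. Hence $F_q$ is odd and smooth on the sphere, and its rotates span a finite-dimensional space. Its components are therefore finite sums of spherical harmonics of odd degree. Multiplying the terms by powers of $\|\m{z}\|^2$ gives the stated form.
\end{proof}

\section{Matrix-scaled consensus of double-integrator agents}\label{sec:4}
\subsection{The consensus law}
The second law of \cite{Trinh2022} has a damping gain $\alpha>0$:
\begin{align}\label{eq:double}
\ddot{\m{x}}_i=\sigma_i\sum_{k\in\mc{N}_i}w_{ik}(\m{S}_k\m{x}_k-\m{S}_i\m{x}_i)-\alpha\dot{\m{x}}_i.
\end{align}
Equivalently, $\ddot{\m{y}}+\alpha\dot{\m{y}}+\m{\Theta}\m{y}=\m{0}$. We say that \eqref{eq:double} \emph{converges} if, for every solution, $\m{x}(t)$ tends to an MSC state and $\dot{\m{x}}(t)\to\m{0}$.

\subsection{Stability analysis}
\begin{Theorem}
On a network over an admissible set, \eqref{eq:double} converges whenever $\alpha^2>\kappa\lambda_n/\delta$, and
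\[\m{S}_i\m{x}_i(t)\to\m{P}\sum_k\sigma_k\big(\m{x}_k(0)+\alpha^{-1}\dot{\m{x}}_k(0)\big).\]
Conversely, let $\mc{U}$ be an open set of invertible matrices. If on each unweighted network over $\mc{U}$ the law \eqref{eq:double} converges for some $\alpha>0$, then every nonempty compact subset of $\mc{U}$ is admissible.
\end{Theorem}
\begin{proof}
For $\alpha>0$, the polynomial $s^2+\alpha s+\mu$ is Hurwitz exactly when $\alpha^2\re\mu>(\imag\mu)^2$; see \cite[Lem.~1]{Trinh2022}. By Lemma~\ref{lem:spec}, each nonzero eigenvalue of $\m{\Theta}$ has $\re\mu>0$ and
\[(\imag\mu)^2/\re\mu\le\kappa|\mu|\le\kappa\lambda_n/\delta.\]
Thus $(\m{I}-\m{\Pi})\m{y}$ and its derivative tend to zero. The equation $\m{\Pi}\ddot{\m{y}}+\alpha\m{\Pi}\dot{\m{y}}=\m{0}$ gives the limit.

Conversely, convergence forces $s^2+\alpha s+\mu$ to be Hurwitz for each eigenvalue $\mu\ne0$, so $\re\mu>0$. If $\m{\Theta}\m{w}=\m{v}\ne\m{0}$ and $\m{\Theta}\m{v}=\m{0}$, then $t\m{v}-\alpha\m{w}$ is an unbounded solution. Zero is therefore semisimple. Hence $\mc{U}$ is an MSC class, and Theorem~\ref{thm:main} applies.
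\end{proof}

Since $\lambda_n$ is at most twice the largest weighted degree, one gain serves networks of every size under a common degree bound.

\section{Examples}\label{sec:5}
In the planar examples, let
\[\m{J}=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad\m{D}=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\m{E}=\begin{bmatrix}0&1\\1&0\end{bmatrix}.\]
Every real $2\times2$ matrix is uniquely $\m{A}=a\m{I}+b\m{J}+u\m{D}+v\m{E}$, and $\det\m{A}=a^2+b^2-u^2-v^2$.

\subsection{Example 1: Planar classes containing indefinite matrices}
Let $\m{M}$ be a complex matrix. Up to normalization, $F(\m{z})=j\m{M}^*\m{z}$ is a multiplier for a compact set $\mc{M}$ exactly when
\begin{align}\label{eq:lmi}
\imag(\m{z}^*\m{M}\m{z})\ge0,\qquad\re(\m{z}^*\m{M}^*\m{A}\m{z})>0
\end{align}
for all $\m{z}\ne\m{0}$ and $\m{A}\in\mc{M}$. This linear case is a phase condition in the spirit of \cite{Wang2022,Mao2025}.

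\begin{Proposition}
For each real $\tau$, the set
\[\mc{U}_\tau=\{\m{A}\in\mb{R}^{2\times2}:a>0,\ (b-\tau a)^2<\det\m{A}\}\]
is an open MSC class.
\end{Proposition}
\begin{proof}
Its members have positive trace and determinant, so they are positive stable. Similarity by $\m{D}$ maps $\mc{U}_\tau$ to $\mc{U}_{-\tau}$, so assume $\tau\ge0$. In the unitary basis $(1,\mp j)^\top/\sqrt2$, write $\m{A}$ and choose $\m{M}$ as
\[\m{A}=\begin{bmatrix}a+jb&\zeta\\\bar\zeta&a-jb\end{bmatrix},\qquad\m{M}=\mathrm{diag}\Big(\frac{1+j\tau}{1-j\tau},1\Big),\]
where $|\zeta|^2=u^2+v^2$. The first condition of \eqref{eq:lmi} holds. The Hermitian part of $\m{M}^*\m{A}$ has last diagonal entry $a>0$ and determinant
\[\frac{(1-\tau^2)a^2+2\tau ab-|\zeta|^2}{1+\tau^2}=\frac{\det\m{A}-(b-\tau a)^2}{1+\tau^2}>0.\]
The second condition follows, and Theorem~\ref{thm:main} applies.
\end{proof}

The positive definite matrices are exactly $\mc{U}_0$, whereas every positive stable planar matrix belongs to $\mc{U}_{b/a}$. Consider shears $\left[\begin{smallmatrix}1&0\\h_i&1\end{smallmatrix}\right]$ in independently rotated frames. Definiteness requires $|h_i|<2$. The proposition allows the $h_i$ to lie in any common open interval of length four.

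\subsection{Example 2: Linear multipliers do not suffice}
\begin{Proposition}\label{prop:semi}
Let $\mc{M}$ be a nonempty compact set of invertible real matrices such that every matrix in $\conv\mc{M}^{-1}$ is invertible. Suppose that, for all $\m{C}\in\mc{M}^{-1}$ and $\m{z}\in\mb{C}^d$, the number $\m{z}^*\m{C}\m{z}$ is zero or has positive real part. Then $\mc{M}$ is admissible.
\end{Proposition}
\begin{proof}
Testing with eigenvectors shows that the members are positive stable. Take $G$ from Lemma~\ref{lem:G} and let $F(\m{z})=G(\m{z})+hj\m{z}$, which is monotone. Then
\[\ip{F(\m{z})}{j\m{C}\m{z}}=\ip{G(\m{z})}{j\m{C}\m{z}}+h\re(\m{z}^*\m{C}\m{z}).\]
Consider the compact set of pairs $(\m{z},\m{C})$, $\|\m{z}\|=1$, where the first term is at most one. There $\m{z}^*\m{C}\m{z}\ne0$, so its real part has a positive lower bound. For large $h$, the sum is at least one for all pairs, and $F$ can be normalized.
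\end{proof}

For $r\ge1$ near one, let $\mc{M}_r$ consist of the inverses of
\[\m{C}_{1,2}=\m{I}+\m{J}\pm r\m{D},\qquad\m{C}_{3,4}=\m{I}-\m{J}\pm r\m{E}.\]
At $r=1$, each symmetric part is positive semidefinite of rank one. Thus $\re(\m{z}^*\m{C}_l\m{z})\ge0$, with equality only for multiples of one real vector, where $\m{z}^*\m{C}_l\m{z}=0$. A convex combination with total weight $\theta$ on $\m{C}_1,\m{C}_2$ has determinant at least
\[1+(2\theta-1)^2-\theta^2-(1-\theta)^2=\theta^2+(1-\theta)^2>0.\]
Hence $\mc{M}_1$ is admissible. By Theorem~\ref{thm:main}, so is $\mc{M}_r$ for all $r$ close to one. For $r>1$, all four matrices are indefinite.

None of these sets has a real-linear multiplier. Let $\m{v}_l$ be a real unit eigenvector of the symmetric part of $\m{C}_l$ for the eigenvalue $1-r$. Put $\m{X}_l=\m{v}_l\m{v}_l^\top+\frac{r-1}2\m{I}$, which is nonzero and positive semidefinite. Both $(\m{v}_1,\m{v}_2)$ and $(\m{v}_3,\m{v}_4)$ are orthonormal bases, and $\sum_l\m{C}_l=4\m{I}$. Therefore
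\begin{align}\label{eq:dual}
\sum_l\m{C}_l\m{X}_l=2(1-r)\m{I}+\m{J}-\m{J}+2(r-1)\m{I}=\m{0}.
\end{align}
If $F$ is real-linear, there is a real matrix $\m{N}$ with $\ip{F(\m{v})}{j\m{C}\m{v}}=\m{v}^\top\m{N}\m{C}\m{v}$ for real $\m{v}$. Condition \eqref{eq:mult} would make every $\tr(\m{N}\m{C}_l\m{X}_l)$ positive, contrary to \eqref{eq:dual}.

Similarly, no complex gain $\m{W}$ gives all $\m{C}_l^{-1}\m{W}$ positive definite Hermitian parts. Otherwise their inverses $\m{W}^{-1}\m{C}_l$ would have the same property, again contradicting \eqref{eq:dual}. Thus $\mc{M}_r$ is not simultaneously alignable in the sense of \cite{Mao2025}.

\subsection{Example 3: Hardness of the decision problem}
\begin{Proposition}
For finite sets of invertible rational matrices, with $d$ part of the input, it is coNP-hard to decide admissibility. It is also coNP-hard to decide whether the set is an MSC class.
\end{Proposition}
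\begin{proof}
Given integers $a_1,\dots,a_m$, $m\ge2$, the partition problem asks whether $\sum_ka_k\xi_k=0$ for some $\xi\in\{-1,1\}^m$. It is NP-complete \cite{Garey1979}. For $\xi\in\mb{R}^m$, let $\m{N}(\xi)$ map $(v_0,\dots,v_m)$ to the $2m+1$ numbers
\[v_k-\xi_kv_0,\quad v_0-\xi_kv_k\quad(1\le k\le m),\qquad\sum_{k=1}^ma_kv_k.\]
Its kernel is nonzero exactly when $\xi$ solves the partition problem. Define the affine matrix function
\[\m{C}(\xi)=\begin{bmatrix}\m{I}&\m{N}(\xi)\\-\m{N}(\xi)^\top&\m{0}\end{bmatrix}.\]
For $\m{z}=\mathrm{vec}(\m{u},\m{v})$, we have $\re(\m{z}^*\m{C}(\xi)\m{z})=\|\m{u}\|^2$, and $\m{z}^*\m{C}(\xi)\m{z}=0$ if $\m{u}=\m{0}$. In particular, $\m{C}(\xi)$ is singular exactly when $\xi$ is a solution.

Let $\mc{M}$ consist of the $2m$ matrices $\m{C}(\pm m\m{e}_k)^{-1}$, which can be computed in polynomial time. If there is no solution, $\mc{M}$ is admissible by Proposition~\ref{prop:semi}, and hence is an MSC class. If $\xi$ is a solution, take $m$ agents with $\m{B}_k=\m{C}(m\xi_k\m{e}_k)$. Then $\sum_k\m{B}_k=m\m{C}(\xi)$ is singular. By the first paragraph of the proof of Lemma~\ref{lem:real}, $\mc{M}$ is not an MSC class, and so it is not admissible.
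\end{proof}

\section{Conclusions}\label{sec:6}
For compact sets of invertible matrices of size $d\ge2$, robust matrix-scaled consensus on all fixed connected undirected graphs is equivalent to positive stability together with a monotone multiplier. It is also equivalent to a transient bound that depends on the graph only through $\lambda_2$. Two questions remain open. One is whether every finite MSC class lies in an open one, which would remove robustness from the converse. The other is to find the least degree needed in Proposition~\ref{prop:rat} in terms of $d$ and $\kappa$.

\begin{thebibliography}{99}
\bibitem{Trinh2022} M.~H. Trinh, D.~V. Vu, Q.~V. Tran, and H.-S. Ahn, ``Matrix-scaled consensus,'' arXiv:2204.10723, 2022.
\bibitem{Olfati2007} R.~Olfati-Saber, J.~A. Fax, and R.~M. Murray, ``Consensus and cooperation in networked multi-agent systems,'' \emph{Proc. IEEE}, vol.~95, no.~1, pp. 215--233, 2007.
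\bibitem{Roy2015} S.~Roy, ``Scaled consensus,'' \emph{Automatica}, vol.~51, pp. 259--262, 2015.
\bibitem{Trinh2023} M.~H. Trinh, H.~H. Vu, N.-M. Le-Phan, and Q.~N. Nguyen, ``Matrix-scaled consensus over undirected networks,'' arXiv:2303.14751, 2023.
\bibitem{Shang2023a} Y.~Shang, ``Matrix-scaled consensus on weighted networks with state constraints,'' \emph{IEEE Systems Journal}, 2023.
\bibitem{Shang2023b} Y.~Shang, ``Matrix-scaled resilient consensus of discrete-time and continuous-time networks,'' \emph{Quart. Appl. Math.}, vol.~81, pp. 777--800, 2023.
\bibitem{Wang2022} D.~Wang, W.~Chen, and L.~Qiu, ``Synchronization of diverse agents via phase analysis,'' arXiv:2211.04261, 2022.
\bibitem{Mao2025} X.~Mao, D.~Wang, W.~Chen, and L.~Qiu, ``Diversity and interaction quality of a heterogeneous multi-agent system applied to a synchronization problem,'' arXiv:2507.19631, 2025.
\bibitem{Pates2018} R.~Pates and E.~Mallada, ``Robust scale-free synthesis for frequency control in power systems,'' arXiv:1804.00729, 2018.
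\bibitem{Ringh2022} A.~Ringh, X.~Mao, W.~Chen, L.~Qiu, and S.~Z. Khong, ``Gain and phase type multipliers for feedback robustness,'' arXiv:2203.11837, 2022.
\bibitem{Willems1968} J.~C. Willems and R.~W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Automatic Control}, vol.~13, no.~5, pp. 539--549, 1968.
\bibitem{Bouchitte2018} G.~Bouchitt\'e, O.~Mattei, G.~W. Milton, and P.~Seppecher, ``On the forces that cable webs under tension can support and how to design cable webs to channel stresses,'' arXiv:1810.12421, 2018.
\bibitem{Godsil2001} C.~Godsil and G.~Royle, \emph{Algebraic Graph Theory}. Springer, 2001.
\bibitem{Gremban1996} K.~D. Gremban, ``Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems,'' Ph.D. thesis, Carnegie Mellon University, 1996.
\bibitem{Pazy1983} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
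\bibitem{Berman1994} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{Rockafellar1998} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{Garey1979} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}
\end{document}
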